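# Sparse Online Multidimensional Knapsack with Arbitrary Item Sizes: The Optimal Competitive Ratio under Known I.I.D. Arrivals Is $(1+o(1))2^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online multidimensional knapsack problem (OMdKP) without the assumption that items are small. There are $m$ dimensions, and each item uses at most $d$ of them. Offline rounding loses a factor $O(d)$ for all item sizes. Online algorithms for known distributions match this when no item exceeds half of a capacity.

We show that the online problem is exponentially harder without the size bound. For i.i.d. items from a known distribution and unrestricted $m$, the optimal competitive ratio is $(1+o(1))2^d$ as $d\to\infty$. The lower bound holds for randomized algorithms, against the integral optimum, and with unit densities. For a given $m\ge d$, the optimal ratio is $\Theta(\min\{2^d,\ d+\log m/\log\log m\})$, except that our bounds may differ by a factor $O(\log d)$ when $d<\log m<d^2$.

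We also determine the cost of rounding an arbitrary fractional solution online, with $m$ and the values unrestricted. It is $\Theta(2^d)$ for arbitrary sizes, and $\Theta(d^{1/(B-1)})$ when items use at most $1/B$ of each capacity for an integer $B\ge2$. The offline cost is $\Theta(d^{1/B})$.

## 1 INTRODUCTION

In the online knapsack problem, items arrive one at a time and each must be admitted or declined on arrival. Its multidimensional version, OMdKP, models admission control over many resources, such as the machines of a cluster or the links of a network. When items are small, exponential reservation policies are optimal up to constants [3, 6, 18]. In particular, [1] obtains the ratio $O(\log\theta\alpha)$ for OMdKP. Here $\theta$ is the spread of the unit values, and $\alpha$ is the total capacity divided by the smallest capacity.

The authors of [1] close by asking whether the bound on item sizes can be removed. They suggest turning the decisions of a fractional algorithm into integral ones by randomization.

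There is good reason to expect this to be cheap. A request typically uses only a few resources, say at most $d$. Offline, every fractional solution can then be rounded with loss $O(d)$, whatever the sizes [5]. Online, with known independent distributions, the ratio $O(d)$ is achievable when no item uses more than half of a capacity [9]. For larger items, the standard remedy is to guess in each dimension whether to serve large or small demands [2, 10]. This costs a factor $2^d$, which looks like an artifact of the method. To our knowledge, no lower bound superlinear in $d$ was known.

We show that $2^d$ is the true cost, including the leading constant. The obstacle is that a request may need some resources exclusively while sharing others. One shared use of a resource rules out all later exclusive uses, and the algorithm does not know which resources will be wanted exclusively. We arrange these conflicts along a binary search tree. The tree defines $2^d$ classes of requests of equal total value, and almost all requests fit together offline. Yet every state of the knapsack suits only one class's worth of them.

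**Contributions.** First, for i.i.d. items from a known distribution, we prove a lower bound of $2^d$ and give an algorithm with ratio $(1+O(1/d))2^d$. The lower bound holds in the unit-density problem of [1], where the goal is simply to maximize utilization. It carries over to independent non-identical arrivals, where the optimal ratio is also $(1+o(1))2^d$, and to random-order arrivals, where it is $\Theta(2^d)$.

Second, we determine how many dimensions this effect needs. The hard instances have doubly exponentially many dimensions in $d$, and this is necessary. For known i.i.d. arrivals, a policy that lowers its reservation value over time has ratio $O(d+\log m/\log(2+(\log m)/d))$. Our upper and lower bounds together are tight unless $d<\log m<d^2$.

Third, we determine the cost of the approach proposed in [1], for rounding schemes that must handle every fractional input. The best loss independent of $m$ and of the values is $\Theta(2^d)$ for arbitrary sizes. It is $\Theta(d^{1/(B-1)})$ for sizes at most $1/B$ with integer $B\ge2$. Online rounding is therefore asymptotically harder than offline rounding at every fixed integer $B$.

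## 2 THE SPARSE ONLINE MULTIDIMENSIONAL KNAPSACK PROBLEM

**Problem Statement.** The knapsack has capacities $C_1,\dots,C_m$. An item of *type* $z$ has a value $v(z)\ge0$ and weights $0\le w_j(z)\le C_j$. One item arrives in each of $n$ rounds and is irrevocably admitted or declined. The admitted weight in dimension $j$ must never exceed $C_j$. The objective is the total admitted value. An instance has *unit density* if $v(z)=\sum_jw_j(z)$ for every type.

**Additional Notations and Assumptions.** The *size* of $z$ in dimension $j$ is $a_j(z)=w_j(z)/C_j$. The *load* of a set of items on $j$ is the sum of their sizes there. The *support* of $z$ is $S(z)=\{j:a_j(z)>0\}$. All instances are *$d$-sparse*, meaning $|S(z)|\le d$.

Type $z$ is *heavy* on $j$ if $a_j(z)>1/2$, and *light* on $j$ if $0<a_j(z)\le1/2$. Its set of heavy dimensions is $H(z)$. As in [1], let $\alpha=\sum_jC_j/\min_jC_j$, so that $m\le\alpha$. Logarithms are to base two.

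**Competitive Algorithm Design Framework.** In Section 3, items are drawn independently from one finitely supported distribution. The algorithm knows this distribution, the capacities and $n$, and it may be randomized. Its competitive ratio $\mathsf{CR}$ is the supremum over instances of $\mathbb E[\mathsf{OPT}]/\mathbb E[\mathsf{ALG}]$. Here $\mathsf{OPT}$ is the integral offline optimum of the realized items.

Our algorithms start from an optimal solution $\mu$ of

$$\mathsf{LP}=\max\sum_z\mu(z)v(z)\quad\text{s.t.}\quad\sum_z\mu(z)a_j(z)\le1\ \ \forall j,\qquad 0\le\mu(z)\le n\Pr[z].\tag{1}$$

The expected numbers of items of each type in the offline optimum are feasible for (1). Hence $\mathbb E[\mathsf{OPT}]\le\mathsf{LP}$.

An arriving item of type $z$ is *proposed*, independently, with probability $\mu(z)/(n\Pr[z])$. The proposals have expected total value $\mathsf{LP}$ and satisfy the following property.

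> **(P)** Given that round $i$ proposes an item of type $z$, the expected load of the earlier proposals on any dimension is at most 1.

It remains to decide which proposals to admit. The coins used for that decision are independent of the proposals.

## 3 ONLINE ALGORITHMS FOR I.I.D. ARRIVALS

### 3.1 Online Algorithms

Each algorithm marks some proposals as *candidates* and admits a candidate whenever it fits.

#### 3.1.1 Warm-up: Thinned First-Come First-Serve

The policy $\mathsf{Thin}(\gamma)$ makes each proposal a candidate independently with probability $\gamma$.

Suppose that all sizes are at most $1-\eta$ with $\eta>0$, and take $\gamma=\eta/(2d)$. A candidate is rejected only if earlier candidates have load above $\eta$ on one of its dimensions. By (P) and Markov's inequality, this has probability at most $1/2$. The ratio is therefore at most $4d/\eta$.

At $\eta=0$ the argument fails, because a stream of negligible items can touch every dimension even after thinning. Some dimensions have to be reserved.

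#### 3.1.2 The Random Reservation Policy (RandRP)

This policy reserves a random set $X$ of dimensions for heavy use. Type $z$ *matches* $X$ if $S(z)\cap X=H(z)$. A matching proposal becomes a candidate independently with probability $\rho(z)$. Other proposals are declined.

The idea of tossing a coin in each dimension comes from [10]. The additional distributions below avoid any further factor of $d$ and give the sharp constant.

**Algorithm 1.** Before the first arrival, choose $X$ and $\rho$ in one of three modes.

- $\mathsf{Fair}(c)$: put each dimension in $X$ independently with probability $1/2$. Let $\rho(z)=c\,2^{|S(z)|-d}$.
- $\mathsf{Biased}$: put each dimension in $X$ independently with probability $1/4$. Let $\rho=1/(4d)$.
- $\mathsf{Planted}$: make each type $z$ a *center* independently with probability $1-e^{-\mu(z)/d}$. Put the heavy dimensions of all centers in $X$. Add each other dimension independently with probability $1/(2d)$. Let $\rho=1/(4d)$.

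$\mathsf{RandRP}$ runs $\mathsf{Fair}(1/25)$ or $\mathsf{Biased}$, each with probability $1/2$. The variant $\mathsf{RandRP}^+$ runs $\mathsf{Planted}$ with probability $1/d$ and $\mathsf{Fair}(1)$ otherwise.

#### 3.1.3 The Descending Reservation Policy (DescRP)

This policy reserves time instead of dimensions. It serves valuable heavy items first, before cheap items can block them.

**Algorithm 2.** The parameter is $r\ge2$. Let $V=\mathsf{LP}$, $K=\lceil\log_r4m\rceil$ and $\gamma=1/\max\{K+2,\,7dr\}$.

1. **Classification.** A type with a heavy dimension has class $0$ if its value exceeds $V$. It has class $k\in\{1,\dots,K\}$ if its value lies in $(Vr^{-k},Vr^{1-k}]$, and it is discarded otherwise. Types with no heavy dimension have class $K+1$.
2. **Time stamps.** Draw $n$ independent uniform numbers in $[0,1]$ and assign them to the rounds in increasing order.
3. **Decision making.** A proposal of class $k$ is a candidate if its stamp lies in $[k\gamma,(k+1)\gamma)$.

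### 3.2 Competitive Analysis

#### 3.2.1 Main Results

**Theorem 1 (Lower Bound on Competitive Ratio).** *Let $d\ge1$ and $h\ge32d$ be integers, and let $0\le\eta<1/2$. There is a $d$-sparse, unit-density, known i.i.d. instance with sizes at most $1-\eta$ and $m\le\alpha\le(2^dh^2)^{2^d}$, on which every randomized online algorithm satisfies*

$$\frac{\mathbb E[\mathsf{OPT}]}{\mathbb E[\mathsf{ALG}]}\ \ge\ 2^d\cdot\frac{1-16d/h}{1+8/h+4hd\eta2^d}.$$

**Theorem 2.** *For $d$-sparse items of arbitrary sizes and values:*

*(a) If the proposals satisfy (P), then $\mathsf{RandRP}$ admits each proposal with probability at least $2^{-d}/100$. In particular, $\mathsf{CR}(\mathsf{RandRP})\le100\cdot2^d$ for known i.i.d. arrivals.*

*(b) For known i.i.d. arrivals and all sufficiently large $d$, $\mathsf{CR}(\mathsf{RandRP}^+)\le2^d/(1-4/d)$.*

**Theorem 3.** *For known i.i.d. arrivals of $d$-sparse items with arbitrary sizes and values,*

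$$\mathsf{CR}(\mathsf{DescRP})\le4\max\{\lceil\log_r4m\rceil+2,\ 7dr\}.$$

*For $r=2+\sqrt{(\log m)/d}$, this is $O\big(d+\log m/\log(2+(\log m)/d)\big)$.*

**Corollary 4.** *Consider known i.i.d. arrivals of $d$-sparse items with arbitrary sizes.*

*(a) With $m$ unrestricted, the optimal competitive ratio is at least $2^d$ and at most $(1+O(1/d))2^d$.*

*(b) With at most $m$ dimensions, where $m\ge\max\{d,4\}$, the optimal ratio is*

$$\Theta\Big(\min\Big\{2^d,\ d+\frac{\log m}{\log\log m}\Big\}\Big)$$

*if $\log m\le d$ or $\log m\ge d^2$. In the remaining range, the lower bound still holds and is tight within a factor $O(\log d)$.*

**Remarks.** (1) The lower bounds use unit densities and the upper bounds allow all values. The corollary therefore holds for every $\theta\ge1$. Part (b) also holds with a bound on $\alpha$ in place of the bound on $m$.

(2) Items need not fill a dimension exactly. If $256k^22^k\eta\le1$, then Theorem 1 with sparsity $k$ and $h=32k$ gives ratio at least $2^{k-2}$. For sizes at most $1-\eta$ with $0<\eta<1/2$, and unrestricted $m$, the optimal ratio is thus $\Omega(\min\{2^d,\ \eta^{-1}/\log^2(1/\eta)\})$. The dependence on $\eta$ in the warm-up is nearly optimal.

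#### 3.2.2 Proofs

**A proof of Theorem 1.** Let $T=2^d$, $R=Th^2$ and $n=R^T$.

*The tree.* Take a complete binary tree with leaves $0,\dots,T-1$ from left to right. Label each internal node by the leftmost leaf of its right subtree, so the labels are $1,\dots,T-1$. A leaf $t$ below node $p$ lies in its right subtree exactly when $p\le t$. For $t\ge1$, node $t$ is an ancestor of leaf $t$.

Let $\ell_p$ be the number of leaves in the left subtree of $p$. Along a root-to-leaf path these numbers are $2^{d-1},\dots,2,1$. Also, $\sum_p\ell_p=dT/2$.

*The instance.* Internal node $p$ has a *pool* of $M_p=hR^{T-p}$ dimensions, each of capacity $R^p$. An item of *level* $t$ independently picks one uniform dimension from the pool of each of the $d$ ancestors $p$ of leaf $t$. Its weight in that dimension is

$$(1-\eta)R^p\quad\text{if }p\le t,\qquad\qquad R^t/\ell_p\quad\text{if }p>t.$$

In the first case the item is heavy. In the second it is light, with size at most $1/(R\ell_p)$.

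The item's value $v_t$ is its total weight, which depends only on $t$. Summing the two geometric series gives

$$R^t/2\le v_t\le4R^t,\qquad 1\le v_0\le2.$$

Let $W=n/\sum_t(1/v_t)$. The sum lies in $[1/2,2]$, so $R^T/2\le W\le2R^T$.

Each item has level $t$ with probability $W/(nv_t)$. Thus every level has expected total value $W$. The expected number of level-$t$ items is $W/v_t\le4R^{T-t}$. Finally, $\alpha=(T-1)hR^{T-1}\le R^T$, as required.

*The offline optimum.* Keep an item if it passes two tests:

1. No other item is heavy on a dimension of its support.
2. On each of its light dimensions, the items that are light there have total load at most 1.

The kept items are feasible. If a kept item is heavy on $j$, then all other items that use $j$ fail the first test. Otherwise, the second test bounds the kept load on $j$.

Condition on one item, and consider its dimension in pool $p$. The expected number of other items that are heavy there is at most

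$$\sum_{t\ge p}4R^{T-t}/M_p\le8/h.$$

Each of the $\ell_p$ levels $t$ in the left subtree of $p$ contributes expected light load at most

$$\frac{4R^{T-t}}{M_p}\cdot\frac{R^{t-p}}{\ell_p}=\frac4{h\ell_p}.$$

So the light load of the other items exceeds $1/2$ with probability at most $8/h$. A union bound over the support gives

$$\mathbb E[\mathsf{OPT}]\ge(1-16d/h)\,TW.\tag{2}$$

*The online algorithm.* Call a dimension *open* while its admitted load is at most $\eta$. An arriving item *conforms* if all its heavy dimensions are open and none of its light dimensions is open.

Fix a round and condition on the entire past. Let $u_p$ be the fraction of open dimensions in pool $p$. An item of level $t$ conforms with probability

$$\pi_t=\prod_{p\le t}u_p\prod_{p>t}(1-u_p),$$

where both products range over the ancestors of leaf $t$. This is the probability of reaching leaf $t$ by a walk from the root that turns right at $p$ with probability $u_p$. Hence $\sum_t\pi_t=1$, whatever the algorithm has done.

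The expected conforming value in this round is therefore $\sum_t\frac W{nv_t}\pi_tv_t=W/n$. Over all rounds it is $W$.

Now consider an admitted item that does not conform. Its heavy dimensions were open, since it fit. So one of its light dimensions was open too, and we charge its value to that dimension.

The items charged to one dimension of pool $p$ were all admitted while that dimension was open. Their total size there is at most $\eta+1/(R\ell_p)$. Each has value at most $4\ell_pR^p$ times its size there. The total charge is therefore at most

$$\sum_p4M_pR^p\Big(\eta\ell_p+\frac1R\Big)\le4hR^T\Big(\frac{\eta dT}2+\frac TR\Big)\le W\Big(4hd\eta T+\frac8h\Big).$$

It follows that

$$\mathbb E[\mathsf{ALG}]\le W(1+8/h+4hd\eta T).\tag{3}$$

Dividing (2) by (3) proves the theorem. ∎

**A proof of Theorem 2.** Condition on a given round proposing an item of type $z$.

If this item becomes a candidate and is rejected, then earlier candidates have load above $1/2$ on some $j\in S(z)$. To see this, let $j$ be a dimension where it does not fit. If $j\notin X$, its own size is at most $1/2$. If $j\in X$, some earlier candidate uses $j$, and every candidate that uses $j$ is heavy there. We derive two estimates from this observation.

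*The Biased and Planted modes.* Fix an $X$ that $z$ matches. By (P), the load of earlier candidates summed over $S(z)$ has expectation at most $d/(4d)=1/4$. Markov's inequality gives

$$\Pr[\text{admitted}]\ge\frac{\Pr[z\text{ matches }X]}{8d}.\tag{4}$$

*The Fair mode.* Call a type $z'$ *$k$-close* to $z$ if $|S(z)\setminus S(z')|\le k$ and no dimension is heavy for one type and light for the other. Let $\beta_k$ be the expected number of earlier proposals that are $k$-close to $z$.

The item becomes a candidate with probability exactly $c2^{-d}$. Condition on this event, which fixes $X\cap S(z)$. With probability at least $1-c\beta_k$, no earlier $k$-close proposal is a candidate.

Consider an earlier proposal of a type $z'$ that is not $k$-close. If the two types disagree on a common dimension, then $z'$ cannot match $X$. Otherwise their overlap $o=|S(z)\cap S(z')|$ is less than $d-k$. In that case $z'$ is a candidate with probability

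$$2^{-(|S(z')|-o)}\cdot c\,2^{|S(z')|-d}\le c\,2^{-k}.$$

By (P), the load of these candidates summed over $S(z)$ has expectation at most $cd2^{-k}$. Therefore

$$\Pr[\text{admitted}]\ge c\,2^{-d}\big(1-c\beta_k-2cd\,2^{-k}\big).\tag{5}$$

*Part (a).* Suppose first that $|H(z)|<d/4$. In the Biased mode, $z$ matches with probability at least

$$(1/4)^{d/4}(3/4)^{3d/4}\ge1.76^{-d}.$$

Since $d\cdot0.88^d\le3$, the bound (4) is at least $2^{-d}/24$.

Suppose next that $|H(z)|\ge d/4$, and take $k=d/8$. A $k$-close type is heavy on at least half of $H(z)$, so its sizes on $H(z)$ sum to more than $|H(z)|/4$. By (P), $\beta_k\le4$. Also, $2d\,2^{-d/8}\le8.5$. With $c=1/25$, the bound (5) is at least $2^{-d}/50$.

Each mode is chosen with probability $1/2$, which proves (a).

*Part (b).* Take $k=\lceil2\log d\rceil$. Call $z$ *crowded* if the types $k$-close to it have total $\mu$-mass above $1/d$.

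If $z$ is not crowded, then $\beta_k\le1/d$. By (5), $\mathsf{Fair}(1)$ admits it with probability at least $(1-3/d)2^{-d}$. So $\mathsf{RandRP}^+$ admits it with probability at least $(1-4/d)2^{-d}$.

If $z$ is crowded, consider two events in the Planted mode.

- Some $k$-close type is a center. This has probability at least $1-e^{-1/d^2}\ge1/(2d^2)$.
- No center is heavy on a light dimension of $z$. By (1), the types heavy on any one dimension have mass at most 2. So this has probability at least $e^{-2}$.

The events concern disjoint sets of types and are independent. When both occur, the centers put all but at most $k$ dimensions of $H(z)$ in $X$, and no light dimension of $z$. The additional random dimensions then complete a match with probability at least

$$(2d)^{-k}\big(1-1/(2d)\big)^d\ge(2d)^{-k}/2.$$

By (4), and including the probability $1/d$ of this mode, $z$ is admitted with probability at least

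$$\frac{(2d)^{-k}}{32e^2d^4}=2^{-O(\log^2d)}.$$

This exceeds $2^{-d}$ for large $d$. The proposals have expected value $\mathsf{LP}\ge\mathbb E[\mathsf{OPT}]$, so (b) follows. ∎

**A proof of Theorem 3.** By (1), the types that have a heavy dimension have total mass at most $2m$. The discarded types thus contribute at most $2mVr^{-K}\le V/2$ to $\mathsf{LP}$. Let $V'\ge V/2$ be the contribution of the other types. Class 0 has mass at most 1, because its values exceed $V$.

As an unordered collection, the pairs of stamps and items are $n$ independent pairs, each with a uniform stamp independent of its item. So each proposal that is not discarded becomes a candidate independently with probability $\gamma$. The candidates have expected value $\gamma V'$ and arrive in nondecreasing order of class.

Every rejected candidate falls into one of three cases.

*Case 1: it does not fit in a light dimension.* Then the other candidates have load above $1/2$ there. For any given candidate, this has probability at most $2d\gamma$.

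*Case 2: an earlier candidate of class 0 uses one of its heavy dimensions.* For any given candidate, another candidate of class 0 exists with probability at most $\gamma$.

*Case 3: an earlier candidate $z'$ of a class in $\{1,\dots,K\}$ uses one of its heavy dimensions.* By the order of the classes, its value is at most $rv(z')$. We charge it to $z'$. Given $z'$, the expected number of other candidates that are heavy somewhere on $S(z')$ is at most $2d\gamma$. The expected total charge is thus at most $2dr\gamma\cdot\gamma V'$.

There is no other case, since class $K+1$ arrives after all candidates that have a heavy dimension. Therefore

$$\mathbb E[\mathsf{ALG}]\ge\gamma V'\big(1-(2d+1+2dr)\gamma\big)\ge\gamma V'/2\ge\gamma V/4.$$

For the asymptotic form, put $y=(\log m)/d$ and use $\sqrt y=O(1+y/\log(2+y))$. ∎

**A proof of Corollary 4.** For (a), take $\eta=0$ and $h\to\infty$ in Theorem 1, and apply Theorem 2.

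For (b), Theorem 1 with sparsity $k$, $h=32k$ and $\eta=0$ gives ratio at least $2^{k-2}$ with $\log\alpha\le11k2^k$. Take the largest $k\le d$ with $11k2^k\le\log m$. This gives the lower bound $\Omega(\min\{2^d,\log m/\log\log m\})$, which is trivial if no such $k$ exists. Appendix A adds the lower bound $d/4$.

The upper bounds are Theorems 2 and 3. If $\log m\le d$, Theorem 3 gives $O(d)$. If $\log m\ge d^2$, then $\log(2+(\log m)/d)=\Omega(\log\log m)$. In between, $\log\log m\le2\log d$. ∎

## 4 ONLINE ROUNDING OF FRACTIONAL SOLUTIONS

We now turn to the adversarial setting of [1]. A sequence of items is fixed in advance, and item $i$ arrives with a number $x_i\in[0,1]$. The only promise is that $x$ respects all capacities.

An *online rounding scheme* admits a feasible set of items irrevocably, without seeing the future. It has *loss* $g$ if its expected value is at least $\sum_iv_ix_i/g$ on every input. For an integer $B\ge1$, let $g(d,B)$ be the infimum of the loss on $d$-sparse inputs with sizes at most $1/B$, with $m$ and the values unrestricted.

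### 4.1 Online Algorithms

Propose item $i$ independently with probability $x_i$. These proposals satisfy (P). If $B=1$, run $\mathsf{RandRP}$, which does not use $\mu$. If $B\ge2$, run $\mathsf{Thin}(\gamma)$ with $\gamma=(2d)^{-1/(B-1)}/(2e)$. The second scheme is standard, and our contribution for $B\ge2$ is the matching lower bound.

### 4.2 Competitive Analysis

#### 4.2.1 Main Results

**Theorem 5.** *For every $d\ge1$ and every integer $B\ge2$,*

$$2^{d-1}\le g(d,1)\le100\cdot2^d,\qquad \frac{d^{1/(B-1)}}{784}\le g(d,B)\le8e\,d^{1/(B-1)}.$$

**Remarks.** (1) The fractional algorithm of [1, Theorem 8] is deterministic, with ratio at most $\max\{8,4\log\theta\alpha\}+1$. Rounding it gives a randomized integral algorithm against an oblivious adversary. The ratio is $O(2^d\log(2\theta\alpha))$ for arbitrary sizes, and $O(\log(2\theta\alpha))$ once $B\ge2+\log d$.

(2) The lower bounds concern a loss that is independent of $\theta$ and $\alpha$. They do not show that $2^d\log\theta\alpha$ is the optimal adversarial ratio. In fact, when unit values lie in a known range $[1,\theta]$, loss $O(d\log(2\theta\alpha))$ is possible. Items with a heavy dimension form $O(\log(2\theta\alpha))$ dyadic value classes, and the other items form one more class. Run $\mathsf{Thin}(1/(12d))$ on a uniformly chosen class. Cases 1 and 3 in the proof of Theorem 3, with $r=2$, show that half of the expected candidate value is admitted.

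#### 4.2.2 Proofs

**A proof of the upper bounds.** The case $B=1$ is Theorem 2(a).

For $B\ge2$, multiply all sizes by $B$. The load of earlier candidates on a dimension is then a sum of independent $[0,1]$ variables with mean at most $\gamma B$. A rejection requires such a sum to exceed $B-1$. By the Chernoff bound, this has probability at most

$$\Big(\frac{e\gamma B}{B-1}\Big)^{B-1}\le(2e\gamma)^{B-1}=\frac1{2d}.$$

A union bound over the support shows that the loss is at most $2/\gamma\le8e\,d^{1/(B-1)}$. ∎

**A proof of the lower bound for $B=1$.** Use the instance of Theorem 1 with $\eta=0$. Set $x_i=1/2$ if item $i$ passes the two tests of that proof among the first $i$ items, and set $x_i=0$ otherwise.

On each dimension, at most one item with $x_i>0$ is heavy, and the light ones have total size at most 1. So $x$ is feasible. Every item kept in (2) has $x_i=1/2$, so $x$ has expected value at least $(1-16d/h)TW/2$.

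Since $x_i$ depends only on the first $i$ items, a rounding scheme yields an online algorithm for the instance. Inequality (3) applies to it. Letting $h\to\infty$ gives $g(d,1)\ge2^{d-1}$. ∎

**A proof of the lower bound for $B\ge2$.** Let $q=\lfloor d^{1/(B-1)}/7\rfloor$. The loss is always at least 1, so we may assume $q\ge1$. It suffices to prove $g(d,B)\ge q/56$. Put $D=\binom{Bq}B$ and $R=2D^2q$.

*The input.* For $t=1,\dots,q$, pool $t$ has $M_t=2D^2R^{q-t}$ dimensions of unit capacity. Levels $t=1,\dots,q$ arrive in this order. Level $t$ consists of $R^{q-t}$ *batches*, each with $Bq$ items of value $R^t$. Let $n$ be the total number of items. A batch of level $t$ is drawn with the following independent choices.

- For each $B$-element subset of the batch, draw a uniform dimension of pool $t$. The $B$ items get size $1/B$ there.
- Each item makes $q$ probes. A probe draws a uniform pool $p$ and a uniform dimension in it. If $p>t$, the item gets size $1/n$ there, which we call a *trace*.

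The batch is omitted if one of its $D$ subset dimensions repeats a subset dimension already drawn, in this batch or an earlier one. This has probability at most $D^2R^{q-t}/M_t=1/2$. All presented items have $x_i=1/2$.

Each item uses at most

$$\binom{Bq-1}{B-1}+q\le(2eq)^{B-1}+q\le(7q)^{B-1}\le d$$

dimensions. On any dimension, the subset sizes and the traces each contribute fractional load at most $1/2$. So $x$ is feasible, and

$$\mathbb E\sum_iv_ix_i\ge Bq^2R^q/4.\tag{6}$$

*Spoiling batches.* A dimension is *clean* while no admitted item has a trace on it. A batch is *spoiling* if one of its admitted items has a trace on a dimension that was clean when the batch began.

Charge the whole value of a spoiling batch to that dimension. A dimension of pool $p$ is charged at most once, and by at most $BqR^{p-1}$. The total charge is at most

$$\sum_pM_p\,BqR^{p-1}=BqR^q.\tag{7}$$

*Other batches.* Condition on the past at the start of a batch of level $t$. Let $u$ be the clean fraction of pool $t$. Call an item *harmless* if it has no trace on a currently clean dimension. Each item is harmless independently, with some common probability $\sigma$.

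Let $\omega$ be the largest size of a set of harmless items whose $B$-subsets all have clean dimensions. A batch that is not spoiling has at most $\omega$ admitted items. Indeed, any $B$ admitted items fill their common dimension, so that dimension must be clean.

For $s\ge B+1$ we have $\binom sB\ge s$, and hence

$$\Pr[\omega\ge s]\le\binom{Bq}s\sigma^su^{\binom sB}\le\Big(\frac{eBq\,\sigma u}s\Big)^s.$$

This is at most $2^{-s}$ once also $s\ge2eBq\,\sigma u$. Therefore

$$\mathbb E[\omega]\le B+1+2eBq\,\sigma u.\tag{8}$$

*Summing over levels.* Let $u_p$ be the clean fraction of pool $p$ at the end of the input, and let $U_t=\sum_{p>t}u_p$. Only lower levels put traces on pool $t$, so $u=u_t$. Clean sets only shrink, so

$$\sigma\le(1-U_t/q)^q\le e^{-U_t}.$$

Since $y\le2(1-e^{-y})$ on $[0,1]$, every run satisfies

$$\sum_tu_te^{-U_t}\le2\sum_t\big(e^{-U_t}-e^{-U_{t-1}}\big)\le2.$$

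Multiply (8) by $R^t$, sum over all batches, take expectations, and add (7). The scheme's expected value is at most

$$qR^q(B+1+4eB)+BqR^q\le14BqR^q.$$

Comparing with (6) gives $g(d,B)\ge q/56$. ∎

## 5 EXTENSIONS TO OTHER ARRIVAL MODELS

In the *prophet* model, the rounds have known, independent, possibly different distributions with finite supports, and their order is fixed. In the *random-order* model, an unknown collection of $n$ items arrives in uniformly random order, and $n$ is known.

**Theorem 6.** *For $d$-sparse items with arbitrary sizes and unrestricted $m$, the optimal competitive ratio is $(1+o(1))2^d$ in the prophet model. It lies between $2^d$ and $200\cdot2^d$ in the random-order model.*

*Proof.* An i.i.d. instance is a prophet instance. Its order is also uniform given its multiset of items. Theorem 1 therefore gives both lower bounds.

For the prophet upper bound, replace $n\Pr[z]$ by the expected number of arrivals of type $z$, both in (1) and in the proposal rule. The proof of Theorem 2(b) is unchanged.

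For random order, we generate proposals by the method of [12]. Nothing is proposed in rounds $i\le n/2$. In a round $i>n/2$, compute an optimal fractional packing of the first $i$ items, by a rule that ignores their order and treats identical items alike. Propose the current item with probability equal to its fraction.

The first $i$ items contain an expected $i/n$ share of the optimal value, and the current item is uniform among them. So the round proposes expected value at least $\mathsf{OPT}/n$. The total is at least $\mathsf{OPT}/2$.

To check (P), take $n/2<i'<i$. Condition on the set of the first $i'$ items, on the order of the remaining items, and on the proposal coin of round $i$. This determines what round $i$ proposes. The item of round $i'$ is still uniform among the first $i'$ items, so its expected proposed load on any dimension is at most $1/i'$. These terms sum to at most 1. Theorem 2(a) now gives the ratio $200\cdot2^d$. ∎

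## 6 RELATED WORK

For small items and adversarial arrivals, exponential prices go back to Awerbuch, Azar and Plotkin [3]; see also [1, 6, 18]. For sufficiently small items and i.i.d. or random-order arrivals, ratios close to 1 are possible [8, 12].

The offline bounds for sparse packing, $O(d)$ in general and $\Theta(d^{1/B})$ for sizes at most $1/B$, are due to Bansal et al. [5]. Several online results are polynomial in $d$, each under a restriction on the sizes:

- Dütting et al. [9] assume sizes at most $1/2$.
- Kesselheim et al. [12] assume $B\ge2$, and their exponent involves $B-1$.
- Ma, MacRury and Zhang [14] treat bundles of whole units.
- Chan et al. [7] assume sizes at most $1-\eta$ and allow admitted items to be discarded. They also prove a linear lower bound for $\eta=0$.

The closest algorithms for arbitrary sizes are the contention resolution schemes of Feldman, Svensson and Zenklusen [10] and of Adamczyk and Włodarczyk [2]. Their loss is exponential in the number of knapsack constraints that are combined. Theorem 1 shows that no other technique avoids such a loss in terms of sparsity alone. Online rounding with an unknown future has been studied for matchings in [15].

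For dense items in random order, Naori and Raz [16] prove bounds linear in $m$. For general downward-closed constraints, there is a lower bound of $\Omega(\log n/\log\log n)$ [4] and a polylogarithmic upper bound [17].

Two ingredients of our lower bound have earlier counterparts. Geometric value levels appear in lower bounds for stochastic interval scheduling [11], where supports are unbounded. Our binary tree is the mistake tree for threshold functions from online learning [13]. Here it makes $2^d$ levels compete while each item uses only $d$ dimensions.

## 7 CONCLUSION

Removing the size bound from $d$-sparse OMdKP raises the optimal ratio for known distributions from $O(d)$ to $(1+o(1))2^d$, when the number of dimensions is unrestricted. General-purpose online rounding has the same exponential cost, although offline rounding loses only $O(d)$.

We have not closed the $O(\log d)$ gap for $d<\log m<d^2$. It also remains to find the leading constant for random order, and the exact dependence on $m$ outside the known i.i.d. model.

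## REFERENCES

[1] Anonymous. 2021. Optimal competitive algorithms for online multidimensional knapsack problems. Manuscript.

[2] M. Adamczyk and M. Włodarczyk. 2018. Random order contention resolution schemes. In *Proc. of FOCS*.

[3] B. Awerbuch, Y. Azar, and S. Plotkin. 1993. Throughput-competitive on-line routing. In *Proc. of FOCS*.

[4] M. Babaioff, N. Immorlica, and R. Kleinberg. 2007. Matroids, secretary problems, and online mechanisms. In *Proc. of SODA*.

[5] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan. 2012. Solving packing integer programs via randomized rounding with alterations. *Theory of Computing* 8.

[6] N. Buchbinder and J. Naor. 2006. Improved bounds for online routing and packing via a primal-dual approach. In *Proc. of FOCS*.

[7] T-H. H. Chan, S. H.-C. Jiang, Z. G. Tang, and X. Wu. 2017. Online submodular maximization problem with vector packing constraint. arXiv:1706.06922.

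[8] N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens. 2019. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. arXiv:1903.03944.

[9] P. Dütting, M. Feldman, T. Kesselheim, and B. Lucier. 2020. Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs. *SIAM Journal on Computing* 49.

[10] M. Feldman, O. Svensson, and R. Zenklusen. 2016. Online contention resolution schemes. In *Proc. of SODA*. arXiv:1508.00142.

[11] O. Göbel, M. Hoefer, T. Kesselheim, T. Schleiden, and B. Vöcking. 2014. Online independent set beyond the worst-case: Secretaries, prophets, and periods. In *Proc. of ICALP*.

[12] T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. 2014. Primal beats dual on online packing LPs in the random-order model. In *Proc. of STOC*. arXiv:1311.2578.

[13] N. Littlestone. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.

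[14] W. Ma, C. MacRury, and J. Zhang. 2024. Online contention resolution schemes for network revenue management and combinatorial auctions. arXiv:2403.05378.

[15] J. Naor, A. Srinivasan, and D. Wajc. 2023. Online dependent rounding schemes for bipartite matchings, with applications. arXiv:2301.08680.

[16] D. Naori and D. Raz. 2019. Online multidimensional packing problems in the random-order model. In *Proc. of ISAAC*.

[17] A. Rubinstein. 2016. Beyond matroids: Secretary problem and prophet inequality with general constraints. In *Proc. of STOC*.

[18] Y. Zhou, D. Chakrabarty, and R. Lukose. 2008. Budget constrained bidding in keyword auctions and online knapsack problems. In *Proc. of WINE*.

## A THE LINEAR LOWER BOUND USED IN COROLLARY 4

We adapt the constructions of [4, 16] to known i.i.d. arrivals with unit densities.

Take $d$ dimensions of unit capacity, so $m=\alpha=d$. For $g=1,\dots,n$, let $\delta_g=(2d)^{-g}$. Group $g$ has $d$ types. Its $j$-th type has size $1-\delta_g$ in dimension $j$ and size $\delta_g/d$ in every other dimension. Its value is its total size, which lies in $[1/2,1]$. The $n$ items are drawn uniformly from the $nd$ types.

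Items from groups $g<g'$ never fit together, because $\delta_g/d>\delta_{g'}$. After its first admission, an online algorithm can therefore admit only items of the same group. At most one more such item arrives in expectation, so $\mathbb E[\mathsf{ALG}]\le2$.

The $d$ distinct types of one group do fit together. As $n\to\infty$, the counts of the types in any fixed number of groups converge to independent Poisson variables of mean $1/d$. So with probability tending to 1, some group receives all of its types. Hence $\mathbb E[\mathsf{OPT}]\ge d/2-o(1)$, and the competitive ratio is at least $d/4$. ∎
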